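# A RANDOM PROJECTION TEST FOR HIGH-DIMENSIONAL REGRESSION WITHOUT A LINEAR MODEL OR INDEPENDENT COMPONENTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the global significance test for a high-dimensional regression whose covariates have been projected to dimension $k$, where $k$ may be proportional to the sample size $n$. Liu, Zhao and Huang (2023) analyzed the projected F-test in a linear model. Their power theorem also requires covariates generated by independent components. We replace the hat matrix by closed-form leave-two-out weights and remove both requirements. We assume i.i.d. observations, $k\to\infty$ with $\limsup k/n<1$, a nondegeneracy condition, and bounded standardized moments (four for the response, twenty for linear combinations of the covariates). The new statistic is asymptotically standard normal whenever the response is uncorrelated with the covariates. We obtain its asymptotic power against every alternative in this class, local or not. For independent components and $k/n\to\rho\in(0,1)$, this power equals that of Liu, Zhao and Huang, even if the linear model is false. A change of statistic is necessary: we give an example that satisfies the assumptions of their null limit theorem but not its conclusion.

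**Key words and phrases:** High-dimensional inference, leave-two-out statistic, model misspecification, power function, random projection.

## 1. Introduction

When covariates outnumber observations, it is hard to check whether a regression function is linear, whether the errors are homoscedastic, or whether the covariates come from one homogeneous population. A significance test for such data should therefore depend on these properties as little as possible.

Let $(x_i,y_i)$, $i=1,\ldots,n$, be independent copies of $(x,y)\in\mathbb R^p\times\mathbb R$, with $E x=\mu$ and $\mathrm{Var}(x)=\Sigma$. One can always write

$$y_i=\beta_0+x_i^\top\beta+\epsilon_i,\qquad E\epsilon_i=0,\quad E(\epsilon_ix_i)=0, \tag{1.1}$$

where $\beta$ is a coefficient vector of the best linear predictor (Buja et al. (2019)). We test

$$H_0:\mathrm{Cov}(x,y)=0\quad\text{versus}\quad H_1:\mathrm{Cov}(x,y)\ne0. \tag{1.2}$$

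For nonsingular $\Sigma$, $H_0$ says that $\beta=0$. By the *linear model* we mean the special case of (1.1) in which $\epsilon_i$ is independent of $x_i$.

In the linear model, Zhong and Chen (2011) and Cui, Guo and Zhong (2018) tested (1.2) with U-statistics. Liu, Zhao and Huang (2023), henceforth LZH, applied the F-test to a random $k$-dimensional projection of the covariates, with $k/n\to\rho\in(0,1)$. The idea goes back to Lopes, Jacob and Wainwright (2011), and Li, Kim and Wei (2020) studied the same test. Theorem 1 of LZH asserts a standard normal null limit. Their Theorem 2 gives the power when $\beta^\top\Sigma\beta\to0$ and $x$ is an affine image of independent variables with bounded densities and twenty moments. Liu, Zhao and Huang (2024) extended the method to single-index models.

Other work has weakened the assumptions behind the F-test with many regressors. Calhoun (2011) and Steinberger (2016) allowed non-normal errors. Xia et al. (2026) bounded the size distortion when errors and design are independent and one of them is nearly rotationally invariant. Kline, Saggio and Sølvsten (2020), Mikusheva and Sun (2022), Anatolyev and Sølvsten (2023), and Lim et al. (2026) developed procedures for heteroscedastic errors. These procedures condition on the design and need errors with conditional mean zero.

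Less is known when the errors are only uncorrelated with the regressors. The closest result is that of Leeb and Steinberger (2019), who justified the F-test in a misspecified submodel. They require a linear full model, independent components with twenty moments and bounded densities, and $n^2/\log p\to0$, and they exclude a small set of mixing matrices. Without such structure, Chang, Kuchibhotla and Rinaldo (2023) obtained inference for linear contrasts with $o(n^{2/3})$ regressors.

We construct a projected test that needs neither the linear model nor independent components. Under the moment and nondegeneracy conditions of Section 3, we prove the following.

1. The statistic is asymptotically standard normal under (1.2), for any projection matrices satisfying those conditions and any $k\to\infty$ with $\limsup k/n<1$.
2. Its power is $\Phi(-z_\alpha+\lambda_n)+o(1)$ for an explicit $\lambda_n$ of order $nR_k^2/\sqrt k$. Here $R_k^2$ is the squared multiple correlation of $y$ with the projected covariates. No local-alternative condition is needed.
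3. For independent components and $k/n\to\rho\in(0,1)$, this is the power function of LZH. The wider validity therefore costs no asymptotic power in the setting of their Theorem 2.

We also show that Theorem 1 of LZH is incorrect under its stated assumptions, and that deleting the diagonal of the hat matrix does not give a valid test of (1.2). We know of no earlier F-type test proved valid for (1.2) with proportionally many regressors and no structural model for their distribution.

Section 2 defines the statistic, Section 3 states the results, and Section 4 concludes. All proofs are in the Supplementary Material that follows Section 4.

## 2. Test Statistic

Let $X=(x_1,\ldots,x_n)^\top$, and let $P_k$ be a $p\times k$ matrix chosen independently of the data. Let $H=(h_{ij})$ be the hat matrix of $(\mathbf 1,XP_k)$, and put $\hat y_i=y_i-\bar y$. The statistic of LZH is

$$T_n=\frac{\hat y^\top H\hat y/k}{\hat y^\top(I-H)\hat y/(n-k-1)}.$$

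To explain our modification, introduce the standardized variables

$$w_i=(P_k^\top\Sigma P_k)^{-1/2}P_k^\top(x_i-\mu),\qquad u_i=(1,w_i^\top)^\top,\qquad \tilde y_i=\frac{y_i-Ey}{\sqrt{\mathrm{Var}(y)}}.$$

Then $E(uu^\top)=I$ and $h_{ij}=u_i^\top(\sum_lu_lu_l^\top)^{-1}u_j$. Under $H_0$, the vectors $\tilde y_iu_i$ have mean zero. The products $h_{ij}\tilde y_i\tilde y_j$ need not, even for $i\neq j$, because the inverse matrix depends on observations $i$ and $j$. We remove this dependence by using

$$\kappa_{ij}=u_i^\top\Big(\sum_{l\ne i,j}u_lu_l^\top\Big)^{-1}u_j=\frac{h_{ij}}{(1-h_{ii})(1-h_{jj})-h_{ij}^2},\qquad i\ne j. \tag{2.1}$$

The second expression follows from the Woodbury formula. It shows that the weights require one hat matrix and no knowledge of $\mu$ or $\Sigma$. Our statistic is

$$L_n=\frac{\sum_{i\ne j}\kappa_{ij}\hat y_i\hat y_j}{\big(2\sum_{i\ne j}\kappa_{ij}^2\hat y_i^2\hat y_j^2\big)^{1/2}}, \tag{2.2}$$

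with $L_n=0$ if a denominator in (2.1) or (2.2) vanishes. The test rejects $H_0$ when $L_n>z_\alpha$, the upper $\alpha$-quantile of $\mathcal N(0,1)$.

Leaving out observations to remove bias is an established device. Park and Ayyala (2013) left out pairs when estimating a diagonal scale matrix for a mean test. Liu et al. (2017) used an inverse Gram matrix from a separate sample. Here the full inverse is recomputed for every pair from the same sample, and it is not a consistent estimator when $k/n\to\rho>0$. Conditionally on the design, the summands in (2.2) need not be centered, so the usual limit theorems for quadratic forms do not apply.

## 3. Main Results

The law of $(x,y)$, the dimension $p$, and the matrix $P_k$ may all change with $n$. We treat $P_k$ as deterministic. For a Gaussian, sparse, or other random projection, the results apply conditionally on $P_k$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

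### 3.1. Asymptotic normality

The constants in the following assumptions do not depend on $n$.

**Assumption 1.** *$0<\mathrm{Var}(y)<\infty$, $\|\tilde y\|_4\le C_0$, and $\|a^\top(x-\mu)\|_{20}\le C_0(a^\top\Sigma a)^{1/2}$ for all $a\in\mathbb R^p$.*

**Assumption 2.** *$P_k^\top\Sigma P_k$ is nonsingular, $k\to\infty$, and $\limsup k/n\le\rho$ for some $\rho\in[0,1)$.*

**Assumption 3.** *There are $c_0>0$, $\theta<1-\rho$, and an integer $\nu\ge1$ such that*

*(i) $P(\|\Pi w\|\le c_0)\le\theta$ for every orthogonal projection $\Pi$ of rank $\nu$ on $\mathbb R^k$;*

*(ii) $E(\tilde y^2\|w\|^2)\ge c_0k$.*

The moment orders in Assumption 1 are those of Theorem 2 of LZH. Assumption 3(i) ensures that the statistic exists with probability tending to one. Its threshold $1-\rho$ cannot be raised. Indeed, if $k/n\to\rho$ and $P(x=\mu)$ is a constant above $1-\rho$, then $(\mathbf 1,XP_k)$ is rank deficient with probability tending to one.

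By the Paley–Zygmund inequality, (i) follows from Assumption 1 when $\rho<C_0^{-4}$, and in particular when $k=o(n)$. Condition (ii) is immediate when $y$ is independent of $x$. It also follows, with a smaller $c_0$, whenever (i) holds with $\theta\le1/(8C_0^4)$; see (S.1).

In the following examples, (i) holds for every $\theta>0$. Hence Assumptions 1 and 3 hold for every $P_k$ satisfying Assumption 2 and every response with bounded kurtosis, however it depends on $x$.

**D1** (Independent components and their scale mixtures.) Let $x=\mu+r\Gamma z$, where $\Gamma$ is any matrix and $z$ has independent coordinates with mean zero, variance one, and uniformly bounded twentieth moments. The scalar $r>0$ is independent of $z$ and has a fixed law, with $Er^2=1$ and $Er^{20}<\infty$. Rosenthal's inequality gives Assumption 1. The bound $\mathrm{Var}(z^\top Az)\le C\|A\|_F^2$ and Chebyshev's inequality give (i) for large $\nu$ and small $c_0$. No density is needed. Taking $r\equiv1$ covers Assumption 5 of LZH, and multivariate $t$ laws with more than twenty degrees of freedom are also included.

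**D2** (Nonlinear features.) Let the coordinates of $x$ be polynomials of bounded degree in a log-concave random vector of any dimension. The moment and small-ball inequalities of Carbery and Wright (2001) give Assumption 1 and (i) with $\nu=1$. This covers all log-concave designs, together with their interaction terms of bounded order.

**Theorem 1.** *Under Assumptions 1–3 and $H_0$ in (1.2),*

$$L_n\xrightarrow{\mathcal D}\mathcal N(0,1).$$

*If $y$ is independent of $x$, the exponent 20 in Assumption 1 can be replaced by 4.*

The second statement covers the null setting of LZH, subject to Assumptions 2 and 3(i). They assume that $x=\mu+\Gamma z$ for a standardized $z\in\mathbb R^m$ with $\mathrm{Var}(\|z\|^2)=O(m)$. They also assume that the fourth-order mixed moments of $z$ are bounded, and vanish when an exponent is odd. These conditions bound the fourth moments of standardized linear combinations, but they do not make $T_n$ valid.

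**Proposition 1.** *Let $k/n\to1/3$ and $p=m=n^2$. Let $b$ be Bernoulli$(1/2)$ and independent of $g\sim\mathcal N(0,I_p)$. Put*

$$z=(\sqrt2\,bg_1,\ldots,\sqrt2\,bg_k,g_{k+1},\ldots,g_p)^\top,\qquad x=\mathrm{diag}(I_k,0)\,z,$$

*and let $P_k$ have i.i.d. $\mathcal N(0,1)$ entries.*

*(a) Let $y$ be independent of $x$, with a fixed law having mean zero, variance one, and fourth moment $\mu_4<\infty$. Then Assumptions 1–3 of LZH hold, but with $\rho=1/3$,*

$$\frac{T_n-1}{\sqrt{2/\{n\rho(1-\rho)\}}}\xrightarrow{\mathcal D}\mathcal N\Big(0,\frac{\mu_4+1}4\Big).$$

*(b) Let $y=b$. Then $H_0$ holds, but $T_n\to2$ in probability. Moreover, the statistic (2.2) with $h_{ij}$ in place of $\kappa_{ij}$ tends to $+\infty$ in probability.*

*In both cases, $L_n\xrightarrow{\mathcal D}\mathcal N(0,1)$.*

With standardized $t_5$ errors in (a), the nominal 5% test of LZH has limiting size about 15%. The cause is unequal leverage, whose effect on the F-test is known (Calhoun (2011); Anatolyev and Yaskov (2017)). The example shows that a random projection need not remove this effect. Singularity of $\Sigma$ is inessential: by continuity, its zero block can be replaced by a positive multiple of the identity that tends to zero fast enough. In (b), both the F-test and its diagonal-deleted version have size tending to one.

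### 3.2. Asymptotic power function

Define

$$\gamma=E(\tilde yu),\qquad M=E(\tilde y^2uu^\top),\qquad G=\Big(\sum_{i=3}^nu_iu_i^\top+n^{-1}I\Big)^{-1}.$$

The term $n^{-1}I$ only ensures that expectations exist. The squared multiple correlation between $y$ and $P_k^\top x$ is

$$R_k^2=\|\gamma\|^2=\frac{\Delta_k^2}{\mathrm{Var}(y)},\qquad \Delta_k^2=\beta^\top\Sigma P_k(P_k^\top\Sigma P_k)^{-1}P_k^\top\Sigma\beta.$$

**Theorem 2.** *Under Assumptions 1–3, for each $\alpha\in(0,1)$,*

$$P(L_n>z_\alpha)-\Phi(-z_\alpha+\lambda_n)\to0,\qquad \lambda_n=\frac{n\,\gamma^\top E(G)\gamma}{\sqrt{2E\,\mathrm{tr}(GMGM)}}.$$

*There are $0<c<C<\infty$, depending only on the constants in the assumptions, such that for all large $n$,*

$$c\,\frac{nR_k^2}{\sqrt k}\le\lambda_n\le C\,\frac{nR_k^2}{\sqrt k}.$$

Thus the test is asymptotically unbiased throughout this class, and its power tends to one if and only if $nR_k^2/\sqrt k\to\infty$. The part of the signal that the projection discards may be nonlinear, and it may be as large as the noise.

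### 3.3. Asymptotic relative efficiency

For the designs in D1, $\lambda_n$ can be evaluated.

**Corollary 1.** *Suppose that D1 and Assumption 2 hold, $k/n\to\rho\in(0,1)$, and $\|\tilde y\|_4\le C_0$. Let $h=r^2\tau/(1+r^2\tau)$, where $\tau>0$ is determined by $Eh=\rho$. Then*

$$P(L_n>z_\alpha)-\Phi\left(-z_\alpha+\sqrt{\frac{nE\{h(1-h)\}}{2}}\;\frac{R_k^2}{\rho\,E(r^2\tilde y^2)}\right)\to0. \tag{3.1}$$

*In particular, if $r\equiv1$ and $\delta_k^2=\mathrm{Var}(y)-\Delta_k^2>0$, then*

$$P(L_n>z_\alpha)-\Phi\left(-z_\alpha+\sqrt{\frac{n(1-\rho)}{2\rho}}\;\frac{\Delta_k^2}{\delta_k^2}\right)\to0. \tag{3.2}$$

Formula (3.2) is the power function of LZH; see their equation (3.1). In their setting, the asymptotic relative efficiency of $L_n$ to $T_n$ is therefore one. For $L_n$, the formula holds without the linear model, the density bound, the condition $\beta^\top\Sigma\beta\to0$, or a Gaussian projection.

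For nonconstant $r$, consider the linear model with $\beta^\top\Sigma\beta/\mathrm{Var}(y)\to0$, so that $E(r^2\tilde y^2)\to1$. The squared ratio of the shifts in (3.1) and (3.2) then tends to $1-\mathrm{Var}(h)/\{\rho(1-\rho)\}$. This quantifies the power that $L_n$ loses to unequal leverage.

## 4. Conclusion

Under moment and nondegeneracy conditions, leave-two-out weights turn the projected F-test into an asymptotically valid test of zero correlation, with a known power function. Where the power theorem of LZH applies, the two tests have the same asymptotic power.

The results are asymptotic and concern the global hypothesis only. We do not claim that twenty moments are necessary, or that $L_n$ is the most powerful test for heterogeneous designs. Testing part of the coefficients without a model, in the presence of proportionally many nuisance coefficients, is not covered.

## Supplementary Material

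The central limit theorem is proved by deriving a differential equation for the characteristic function, as in Tikhomirov (1980). The use of deletion differences is related to Chatterjee (2008) and to fluctuation averaging for resolvents (Erdős, Knowles and Yau (2013)). Lemma 1 uses the small-ball method of Koltchinskii and Mendelson (2015). For the Efron–Stein, bounded differences, symmetrization, and contraction inequalities, see Boucheron, Lugosi and Massart (2013). We also use two published results.

**(F)** (Finner (1992).) Let $f_1,\ldots,f_N$ be functions of independent variables, with each variable entering at most $d$ of the functions. Then $E\prod_j|f_j|\le\prod_j\|f_j\|_d$.

**(Q)** (Bhansali, Giraitis and Kokoszka (2007).) Let $\epsilon$ have i.i.d. centered coordinates with a fixed law and finite fourth moment. Let $A_n$ be symmetric, with $\|A_n\|/\|A_n\|_F\to0$ and $\mathrm{Var}(\epsilon^\top A_n\epsilon)\asymp\|A_n\|_F^2$. Then the standardized form $\epsilon^\top A_n\epsilon$ converges to $\mathcal N(0,1)$.

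### S1. Notation and the smallest eigenvalue

Assumptions 1–3 are in force, $n$ is large, and $c,C$ are positive constants that do not depend on $n$. By invariance we take $y=\tilde y$. Put $Z_i=(x_i,y_i)$ and

$$\delta=\sqrt k/n\le n^{-1/2}.$$

Assumption 1 gives $\|a^\top u\|_{20}\le C\|a\|$. For an index set $J$, let

$$S_J=\sum_{i\notin J}u_iu_i^\top,\qquad G_J=(S_J+n^{-1}I)^{-1}.$$

We write $G_{ij}$ for $G_{\{i,j\}}$, and similarly for other sets. All deleted sets below have bounded size.

**Lemma 1.** *For $J$ of bounded size, $P\{\lambda_{\min}(S_J)<cn\}\le e^{-cn}$. Only fourth moments of the covariates are needed.*

*Proof.* Let $B\ne0$ be a positive semidefinite $k\times k$ matrix with $\|B\|\le\mathrm{tr}(B)/\nu$. Then $\nu B/\mathrm{tr}(B)$ is a convex combination $\sum_j\pi_j\Pi_j$ of rank-$\nu$ projections. Markov's inequality, applied to $\sum_j\pi_j1\{\|\Pi_jw\|\le c_0\}$, gives for $0<\iota<1$

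$$P\{w^\top Bw<\iota c_0^2\,\mathrm{tr}(B)/\nu\}\le\theta':=\theta/(1-\iota). \tag{S.1}$$

Taking $B=I$ and $\iota=1/2$, and using $E(y^2;\mathcal A)\le C_0^2P(\mathcal A)^{1/2}$, proves the remark on Assumption 3(ii) in Section 3.1.

Now fix $\iota<1/2$ so small that $(1-2\iota)(1-\theta')>\rho$. Split the observations outside $J$ into groups of sizes $n_1\ge(1-2\iota)n$ and $n_2=\lceil\iota n\rceil$, with Gram matrices $S'$ and $S''$. For a constant $\eta>0$, let $Q=(S'+\eta nI)^{-1}$. For a new observation $u$, let $q=u^\top Qu$. The Sherman–Morrison formula and exchangeability give

$$(n_1+1)E\frac q{1+q}\le k+1.$$

Let $B$ be the lower right $k\times k$ block of $Q$. Since $\|Q\|\le1/(\eta n)$,

$$\mathrm{tr}(B)\ge\mathrm{tr}(Q)-(\eta n)^{-1},\qquad \sqrt q\ge\sqrt{w^\top Bw}-(\eta n)^{-1/2}.$$

Fix $\tau_0\ge1$. By (S.1), on $\{\mathrm{tr}(Q)>\tau_0\}$ we have $q\ge c_1\tau_0$ with conditional probability at least $1-\theta'$, where $c_1=\iota c_0^2/(2\nu)$. Therefore

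$$P\{\mathrm{tr}(Q)>\tau_0\}\,(1-\theta')\frac{c_1\tau_0}{1+c_1\tau_0}\le\frac{\rho+o(1)}{1-2\iota}.$$

We can thus choose $\tau_0$, independently of $\eta$, so that $P\{\mathrm{tr}(Q)\le\tau_0\}$ is bounded away from zero. Replacing one observation changes $\mathrm{tr}(Q)$ by at most $1/(\eta n)$. The bounded differences inequality then gives $\mathrm{tr}(Q)\le\tau_0+2$ with probability at least $1-2e^{-2\eta^2n}$.

Condition on a first group for which this holds, and let $\mathcal C=\{a:\|a\|=1,\ a^\top S'a\le\eta n\}$. For $a\in\mathcal C$ we have $\|Q^{-1/2}a\|^2\le2\eta n$. Put $\psi(t)=\min(|t|,1)$. The Paley–Zygmund inequality gives $E\psi(a^\top u)\ge c_2>0$ for all unit vectors $a$. Summing over the second group, symmetrization and contraction give

$$E\sup_{a\in\mathcal C}\Big\{E\psi(a^\top u)-\frac1{n_2}\sum_i\psi(a^\top u_i)\Big\}\le2\sqrt{\frac{2\eta n\,\mathrm{tr}(Q)}{n_2}}\le\frac{c_2}4,$$

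provided $\eta$ is small enough. By bounded differences, the supremum is at most $c_2/2$ except with exponentially small probability. In that case $a^\top S''a\ge n_2c_2^2/4$ on $\mathcal C$. Every other unit vector satisfies $a^\top S'a>\eta n$. ∎

We often condition on the observations outside $J$ and work on the event $\|G_J\|\le C/n$. Off this event we still have $\|G_J\|\le n$, so the conditional bounds below lose at most a fixed power of $n$. By Lemma 1, the resulting contribution to expectations is exponentially small, and we omit it.

For $a,b\in J$, put $K_{ab}=u_a^\top G_Ju_b$. Conditionally on the observations outside $J$, Assumption 1 and Minkowski's inequality give

$$\|K_{ab}\|_{20}\le C\big\|\,\|G_Ju_b\|\,\big\|_{20}\le C\|G_J\|_F\le C\delta,\qquad a\ne b. \tag{S.2}$$

For a function $f$ of one observation, write $f_i=f(Z_i)$, $\gamma_f=E(fu)$, and $M_f=E(f^2uu^\top)$. Then $\|\gamma_f\|\le\|f\|_2$ and $\|M_f\|\le C\|f\|_4^2$. By the Cauchy–Schwarz inequality, every real or complex $g$ satisfies

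$$\|E(fgu)\|\le C\|f\|_4\|g\|_2. \tag{S.3}$$

### S2. Deletion differences

A superscript $(a)$ means that observation $a$ is deleted from every Gram matrix and every sum in an expression. Put $\nabla_aV=V-V^{(a)}$ and $\nabla_T=\prod_{a\in T}\nabla_a$. The bounds in this section also hold if a bounded number of observations have been deleted beforehand.

Let $f,g$ have bounded $L^4$ norms, and define

$$\xi_{lm}=(f_lu_l-\gamma_f)^\top G_{lm}(g_mu_m-\gamma_g),\qquad l\ne m.$$

This variable is *centered in* $Z_l$, meaning that its conditional mean given all other observations is zero. It is also centered in $Z_m$. Both properties survive the deletion of other observations.

**Lemma 2.** *If $|T|\le4$ and $l,m\notin T$, then $\|\nabla_T\xi_{lm}\|_2\le C\delta^{|T|+1}$.*

*Proof.* Let $J=T\cup\{l,m\}$, $v\in\{u_l,\gamma_f\}$, and $v'\in\{u_m,\gamma_g\}$. Let $\varepsilon$ be the largest absolute $G_J$-inner product between two different entries of the list $v,v',(u_a)_{a\in T}$. As in (S.2), $\|\varepsilon\|_{20}\le C\delta$. We claim that

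$$|\nabla_T(v^\top G_{lm}v')|\le C\varepsilon^{|T|+1}. \tag{S.4}$$

This is clear for $T=\emptyset$. Suppose $T\neq\emptyset$. If $\varepsilon>1$, the Woodbury formula bounds each of the $2^{|T|}$ terms of the difference by $\varepsilon+|T|\varepsilon^2$, and (S.4) follows.

If $\varepsilon\le1$, put $G(t)=(G_J^{-1}+\sum_{a\in T}t_au_au_a^\top)^{-1}$ for $t\in[0,1]^T$. Add the rank-one terms one at a time. Adding $t_au_au_a^\top$ shrinks the inner products involving $u_a$. It changes every other off-diagonal inner product by at most the square of the current off-diagonal maximum. Hence all off-diagonal $G(t)$-inner products are at most $C\varepsilon$ in absolute value.

The difference in (S.4) is the integral over $[0,1]^T$ of the mixed derivative of $v^\top G(t)v'$. Up to sign, this derivative is the sum, over all orderings $a_1,\ldots,a_j$ of $T$, of

$$\{v^\top G(t)u_{a_1}\}\{u_{a_1}^\top G(t)u_{a_2}\}\cdots\{u_{a_j}^\top G(t)v'\}.$$

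This proves (S.4).

Finally, $\xi_{lm}$ is a combination of four forms $v^\top G_{lm}v'$. The coefficients are bounded by $(1+|f_l|)(1+|g_m|)$, which is bounded in $L^4$ by independence. Since $4(|T|+1)\le20$, Hölder's inequality completes the proof. ∎

Define the bilinear form

$$B(f,g)=\sum_{i\ne j}f_ig_j\,u_i^\top G_{ij}u_j.$$

**Lemma 3.** *Let $|T|\le2$, and let all indices lie outside $T$. Then*

$$\Big\|\sum_{m:m\ne l}\nabla_T\xi_{lm}\Big\|_2\le C\sqrt n\,\delta^{|T|+1},\qquad \Big\|\sum_{l\ne m}\nabla_T\xi_{lm}\Big\|_2\le Cn\,\delta^{|T|+1}. \tag{S.5}$$

*Moreover,*

$$EB(f,g)=n(n-1)\gamma_f^\top E(G_{12})\gamma_g,\qquad \mathrm{Var}\,B(f,g)\le Cn\|f\|_4^2\|g\|_4^2. \tag{S.6}$$

*Proof.* Consider variables $V_J$ indexed by tuples of $d\in\{1,2\}$ distinct indices. Suppose that $V_J$ and its versions with other observations deleted are centered in each $Z_a$, $a\in J$. Then

$$E(V_JV_{J'})=E\{(\nabla_{J'\setminus J}V_J)(\nabla_{J\setminus J'}V_{J'})\}.$$

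To see this, note that each term of $V_J-\nabla_{J'\setminus J}V_J$ omits an observation in which $V_{J'}$ is centered, and so contributes zero. The same argument then applies to the second factor. There are $O(n^{d+j})$ pairs with $|J'\setminus J|=j$, so

$$\Big\|\sum_JV_J\Big\|_2\le C\sum_{j=0}^dn^{(d+j)/2}\max_{|T'|=j,\ T'\cap J=\emptyset}\|\nabla_{T'}V_J\|_2. \tag{S.7}$$

Here $T'$ ranges over sets of summation indices. Lemma 2 and $\sqrt n\,\delta\le1$ now give (S.5).

The mean in (S.6) follows from independence. For the variance, scale $f$ and $g$ to have unit $L^4$ norm. Write $f_iu_i=(f_iu_i-\gamma_f)+\gamma_f$, and likewise for $g$. This splits $B(f,g)$ into four parts.

The doubly centered part has $L^2$ norm at most $Cn\delta\le C\sqrt n$.

For a mixed part, fix $i$ and put $V_j=\gamma_f^\top G_{ij}(g_ju_j-\gamma_g)$. Then $\|V_j\|_2\le C/n$, and the Sherman–Morrison formula gives $\|\nabla_aV_j\|_2\le C\delta/n$. By (S.7), $\|\sum_jV_j\|_2\le Cn^{-1/2}$. Summing over $i$ gives the bound $C\sqrt n$.

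For the last part, $\|\nabla_a(\gamma_f^\top G_{ij}\gamma_g)\|_2\le Cn^{-2}$. By the Efron–Stein inequality, each of its $n(n-1)$ terms has standard deviation at most $Cn^{-3/2}$. ∎

**Lemma 4.** *Let $\|f\|_4\le C$ and $\mathrm{tr}(M_f)\ge ck$. Put $v_f=E\,\mathrm{tr}(G_{12}M_fG_{12}M_f)$. Then $v_f\asymp\delta^2$,*

$$\mathrm{Var}\{\mathrm{tr}(G_JM_fG_JM_f)\}\le C\delta^4/n, \tag{S.8}$$

*and*

$$\sum_{i\ne j}(f_if_j\,u_i^\top G_{ij}u_j)^2=n(n-1)v_f\{1+o_P(1)\}.$$

*If $f$ is independent of $x$, fourth moments of the covariates suffice.*

*Proof.* The upper bound on $v_f$ follows from $\|M_f\|\le C$. Operator convexity of the inverse gives $E(G_{12})\succeq I/n$. Hence

$$v_f\ge\frac{\{E\,\mathrm{tr}(G_{12}M_f)\}^2}{k+1}\ge c\delta^2.$$

Adding an observation $u$ decreases an inverse $G_{J'}$ by a rank-one matrix of trace at most $\|G_{J'}u\|^2$. The trace in (S.8) thus changes by at most $C\|G_{J'}\|\,\|G_{J'}u\|^2$, which has $L^2$ norm at most $C\delta^2/n$. The Efron–Stein inequality gives (S.8).

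Put $\zeta_{ij}=\delta^{-2}(f_if_ju_i^\top G_{ij}u_j)^2$ and $m_0=E\zeta_{12}=v_f/\delta^2$. Define $\zeta_{12}^0$ and $\zeta_{34}^0$ in the same way with $G_{1234}$. By the Woodbury formula and (S.2), $E|\zeta_{12}-\zeta_{12}^0|\le C\delta$, and likewise for $\zeta_{34}$.

Given $Z_5,\ldots,Z_n$, the variables $\zeta_{12}^0$ and $\zeta_{34}^0$ are independent. They have bounded moments of order $5/3$, as does $\zeta_{12}$ unconditionally. By (S.8), their conditional mean is $m_0+o_P(1)$.

For fixed $N$, let $\bar\zeta_N$ be the average of $\min(\zeta_{ij},N)$ over $i\neq j$. Overlapping pairs form a fraction $O(1/n)$ of all pairs of pairs, so

$$E(\bar\zeta_N-m_0)^2=E\big[E\{\min(\zeta_{12}^0,N)\mid Z_5,\ldots,Z_n\}-m_0\big]^2+o(1)\le CN^{-4/3}+o(1).$$

Truncation changes the average by at most $CN^{-2/3}$ in $L^1$. Let $n\to\infty$ and then $N\to\infty$.

If $f$ is independent of $x$, its moments factor out of every expectation above, and (S.2) is needed only with exponent 4. ∎

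### S3. A central limit theorem under zero correlation

**Lemma 5.** *Let $e$ be a function of one observation with $\|e\|_4\le C$, $E(eu)=0$, and $\mathrm{tr}(M_e)\ge ck$. Put $W=B(e,e)$ and $s^2=2n(n-1)v_e$. Then $W/s\xrightarrow{\mathcal D}\mathcal N(0,1)$.*

*Proof.* Here $W=\sum_{l\ne m}\xi_{lm}$ with $\xi_{lm}=e_le_mu_l^\top G_{lm}u_m$, and $s\asymp n\delta=\sqrt k$. Let $\varphi(t)=E\exp(\mathrm itW/s)$. All bounds below are uniform for $t$ in a compact interval. By exchangeability,

$$\varphi'(t)=\frac{\mathrm i\,n(n-1)}sE\{\xi_{12}\exp(\mathrm itW/s)\}. \tag{S.9}$$

We show that $\varphi'(t)=-t\varphi(t)+o(1)$.

*Step 1: expansion in the first two observations.* Write $W=W_0+A_1+A_2+D$, where

$$W_0=W^{(1,2)},\qquad A_1=W^{(2)}-W_0,\qquad A_2=W^{(1)}-W_0,\qquad D=\nabla_1\nabla_2W.$$

With all summation indices at least 3,

$$A_1=2\sum_m\xi_{1m}^{(2)}+\sum_{l\ne m}\nabla_1\xi_{lm}^{(2)},$$

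$$D=2\xi_{12}+D',\qquad D'=2\sum_m\nabla_2\xi_{1m}+2\sum_m\nabla_1\xi_{2m}+\sum_{l\ne m}\nabla_1\nabla_2\xi_{lm}.$$

By (S.5),

$$\|A_j\|_2\le Cs/\sqrt n,\qquad \|D\|_2\le C\delta\le Cs/n. \tag{S.10}$$

Put $F=\exp(\mathrm itW_0/s)$ and $a_j=\exp(\mathrm itA_j/s)$. Then

$$\exp(\mathrm itW/s)=Fa_1a_2+\frac{\mathrm it}sFD+\mathcal R,\qquad |\mathcal R|\le\frac{C|D|}s\min\Big\{1,\frac{|A_1|+|A_2|+|D|}s\Big\}.$$

We have $\|\xi_{12}\|_{10/3}\le C\delta$ by (S.2). The minimum has $L^5$ norm at most $Cn^{-1/5}$ by (S.10). Hölder's inequality gives $E|\xi_{12}\mathcal R|\le C\delta^2n^{-1/5}/s$, so $\mathcal R$ contributes $O(n^{-1/5})$ to (S.9).

Let $\mathcal F=\sigma(Z_3,\ldots,Z_n)$. Given $\mathcal F$, $a_j$ depends only on $Z_j$. Since $E(eu)=0$,

$$E(\xi_{12}Fa_1a_2\mid\mathcal F)=F\,v^\top G_{12}v,\qquad v=E\{e_1u_1(a_1-1)\mid\mathcal F\}.$$

By (S.3), $\|v\|^2\le C\min\{1,E(A_1^2\mid\mathcal F)/s^2\}$. The expectation of this term is therefore $O(n^{-2})$, and it contributes $O(1/s)$ to (S.9).

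Next, $E(\xi_{12}^2\mid\mathcal F)=\mathrm{tr}(G_{12}M_eG_{12}M_e)$. By (S.8) and (S.10),

$$E(\xi_{12}^2F)=v_e\varphi(t)+O(\delta^2n^{-1/2}).$$

Consequently,

$$\varphi'(t)=-t\varphi(t)-\frac t{2v_e}E(\xi_{12}FD')+o(1). \tag{S.11}$$

By symmetry, the middle term is $O(n^{-1/2})$ once we prove

$$|E(\xi_{12}F\,\nabla_2\xi_{13})|\le C\delta^2n^{-3/2},\qquad |E(\xi_{12}F\,\nabla_1\nabla_2\xi_{34})|\le C\delta^2n^{-5/2}. \tag{S.12}$$

*Step 2: two tools.* Take $J=\{1,2,3\}$ for the first bound and $J=\{1,2,3,4\}$ for the second. Put $K_{ab}=u_a^\top G_Ju_b$ and $d_a=1+K_{aa}\ge1$. Let $|\cdot|_q$ be the $L^q$ norm conditional on the observations outside $J$, and let $E_{ab}$ integrate over $Z_a$ and $Z_b$ only.

Suppose that $U$ does not depend on $Z_b$ and $V$ does not depend on $Z_a$. By (S.3),

$$|E_{ab}(e_ae_bK_{ab}UV)|=|E_a(e_aUu_a)^\top G_JE_b(e_bVu_b)|\le\frac Cn\,(E_{ab}|UV|^2)^{1/2}. \tag{S.13}$$

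Thus a factor $K_{ab}$ that is the only link between $Z_a$ and $Z_b$ counts as $1/n$ rather than $\delta$. This gain replaces any independence among the coordinates of $x$.

We also have

$$E|\nabla_3F|_2\le Cn^{-1/2},\qquad E|\nabla_3\nabla_4F|_2\le Cn^{-1}, \tag{S.14}$$

the second for $J=\{1,2,3,4\}$. The first follows from (S.5), as in (S.10). For the second, decompose $W_0$ with respect to observations 3 and 4 as in Step 1, with increments $A_3$, $A_4$, and $D_{34}$. Then

$$|\nabla_3\nabla_4F|\le C\big(|A_3A_4|/s^2+|D_{34}|/s\big).$$

The variables $A_3$ and $A_4$ are conditionally i.i.d., so $|A_3A_4|_2=|A_3|_2^2$. Now apply the analogue of (S.10).

*Step 3: the first bound in (S.12).* The Sherman–Morrison formula gives

$$\nabla_2\xi_{13}=-\frac{e_1e_3K_{12}K_{23}}{d_2},\qquad \xi_{12}=e_1e_2K_{12}-\frac{e_1e_2K_{13}K_{23}}{d_3}.$$

The first expression is centered in $Z_3$, and $e_1e_2K_{12}F^{(3)}$ does not involve $Z_3$. The expectation in question therefore equals

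$$-E\Big\{(e_2e_3K_{23})\,\frac{e_1^2K_{12}^2}{d_2}\,\nabla_3F\Big\}+E\Big\{(e_1e_2K_{12})\,(e_1K_{13})\,\frac{e_3K_{23}^2F}{d_2d_3}\Big\}.$$

Apply (S.13) to the pair $(2,3)$ in the first term and to $(1,2)$ in the second. By (S.2) and (S.14), the terms are at most $C\delta^2n^{-3/2}$ and $C\delta^3/n$ in absolute value. This suffices, because $\delta\le n^{-1/2}$.

*Step 4: the second bound in (S.12).* Put $\chi=\nabla_1\nabla_2\xi_{34}$ and $d=d_1d_2-K_{12}^2$. Since $K_{12}^2\le K_{11}K_{22}$, we have $d\ge1+K_{11}+K_{22}\ge\max(1,|K_{12}|)$. The Woodbury formula gives

$$\chi=e_3e_4\sum_{a,b\in\{1,2\}}c_{ab}K_{3a}K_{b4},\qquad c_{aa}=-\frac{K_{12}^2}{d_ad},\quad c_{12}=c_{21}=\frac{K_{12}}d. \tag{S.15}$$

In particular, $|c_{ab}|\le|K_{12}|$. Also $\chi=\chi_0+\chi_1$, where

$$\chi_0=\frac{e_3e_4K_{12}(K_{13}K_{24}+K_{14}K_{23})}{d_1d_2},$$

$$|\chi_1|\le|e_3e_4|K_{12}^2(|K_{13}|+|K_{23}|)(|K_{14}|+|K_{24}|).$$

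Write $\xi_{12}=Y_0+Y_3+Y_4+Y_{34}$, where

$$Y_0=e_1e_2K_{12},\qquad Y_a=-\frac{e_1e_2K_{1a}K_{2a}}{d_a}\ \ (a=3,4),\qquad Y_{34}=\nabla_3\nabla_4\xi_{12}.$$

By (S.15) with the two pairs interchanged, $Y_{34}=e_1e_2\sum_{a,b\in\{3,4\}}c'_{ab}K_{1a}K_{b2}$. The coefficients satisfy $|c'_{ab}|\le|K_{34}|$ and do not involve $Z_1$ or $Z_2$. Since $\chi$ is centered in $Z_3$ and in $Z_4$,

$$E(\xi_{12}F\chi)=E\big[\{Y_0\nabla_3\nabla_4F+Y_3\nabla_4F+Y_4\nabla_3F+Y_{34}F\}(\chi_0+\chi_1)\big]. \tag{S.16}$$

The terms with $Y_4$ are symmetric to those with $Y_3$.

First consider $\chi_1$. The product $e_1e_2e_3e_4$ is bounded in $L^4$, and

$$|Y_0\chi_1|_2\le C\delta^5,\qquad |Y_3\chi_1|_2\le C\delta^6,\qquad |Y_{34}\chi_1|_1\le C\delta^7.$$

The first and third bounds follow from (S.2) and Hölder's inequality. In the second, each monomial has six factors $K_{ab}$, and each index occurs in at most five of them. Applying (F) to their fourth powers bounds the conditional $L^4$ norm of the monomial by $\prod|K_{ab}|_{20}\le C\delta^6$. By (S.14), the total contribution of $\chi_1$ to (S.16) is at most

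$$C(\delta^5n^{-1}+\delta^6n^{-1/2}+\delta^7)\le C\delta^2n^{-5/2}.$$

Now consider $\chi_0$. One of the two symmetric summands of $Y_0\chi_0\nabla_3\nabla_4F$ is

$$(e_1e_3K_{13})\cdot\frac{e_2e_4K_{24}K_{12}^2}{d_1d_2}\cdot\nabla_3\nabla_4F.$$

The middle factor does not involve $Z_3$, and the last does not involve $Z_1$. By (S.13) and the Cauchy–Schwarz inequality, the conditional expectation has modulus at most $Cn^{-1}\delta^3|\nabla_3\nabla_4F|_2$.

Each summand of $Y_3\chi_0$ or $Y_{34}\chi_0$ has the form $e_1e_2K_{12}UV$, with $U$ free of $Z_2$ and $V$ free of $Z_1$. Here $|UV|$ is bounded by $|e_3e_4|$ times a product of four, respectively five, off-diagonal factors $|K_{ab}|$. Neither $F$ nor $\nabla_4F$ involves $Z_1$ or $Z_2$. Hence (S.13) gives the conditional bounds $Cn^{-1}\delta^4|\nabla_4F|_2$ and $Cn^{-1}\delta^5$.

By (S.14), the total contribution of $\chi_0$ is at most

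$$C(\delta^3n^{-2}+\delta^4n^{-3/2}+\delta^5n^{-1})\le C\delta^2n^{-5/2}.$$

This proves (S.12).

By (S.11), the derivative of $\exp(t^2/2)\varphi(t)$ tends to zero uniformly on compact intervals. Since $\varphi(0)=1$, we conclude that $\varphi(t)\to\exp(-t^2/2)$. ∎

### S4. Proofs of Theorems 1 and 2

Put $s_y^2=2n(n-1)v_y$ and $m_n=n(n-1)\gamma^\top E(G_{12})\gamma$. Assumption 3(ii) and Lemma 4 give $s_y\asymp\sqrt k$. Since $I/n\preceq E(G_{12})\preceq CI/n$, we have $m_n\asymp nR_k^2$. Also $m_n/s_y=\lambda_n\sqrt{1-1/n}$. This proves the bounds on $\lambda_n$.

Let $\mathcal E$ be the event that $S_{\{i,j\}}\succeq cnI$ for all $i\ne j$. By Lemma 1, $P(\mathcal E)\to1$. On $\mathcal E$,

$$\sum_{i\ne j}|\hat y_i\hat y_j|\,|\kappa_{ij}-u_i^\top G_{ij}u_j|\le Cn^{-3}\sum_i\hat y_i^2\sum_i\|u_i\|^2=O_P(1).$$

Replacing $\kappa_{ij}$ by $u_i^\top G_{ij}u_j$ therefore changes both the numerator and the denominator of $L_n$ by $O_P(1)$.

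We have $\bar y=O_P(n^{-1/2})$. By the triangle inequality and (S.2), replacing $\hat y_i$ by $y_i$ changes the denominator by $O_P(\sqrt n\,\delta)$. Lemma 4 then shows that the denominator is $s_y\{1+o_P(1)\}$.

The numerator is $B(y,y)-2\bar yB(y,1)+\bar y^2B(1,1)+O_P(1)$. By (S.6),

$$B(y,1)=O_P(nR_k+\sqrt n),\qquad B(1,1)=O_P(n).$$

Write $y=e+\ell$ with $\ell=\gamma^\top u$. Then $E(eu)=0$, $\gamma_\ell=\gamma$, $\|\ell\|_4\le CR_k$, and $\|e\|_4\le C$. Again by (S.6),

$$B(e,\ell)=O_P(\sqrt nR_k),\qquad B(\ell,\ell)=m_n+O_P(\sqrt nR_k^2).$$

Combining these facts,

$$L_n=\frac{B(e,e)+m_n+O_P(1+\sqrt nR_k)}{s_y\{1+o_P(1)\}}. \tag{S.17}$$

It suffices to consider subsequences along which $nR_k^2/\sqrt k$ is bounded or tends to infinity.

In the bounded case, $\sqrt nR_k=O(k^{1/4})=o(s_y)$ and $R_k\to0$. Hence $\|M_e-M\|\le CR_k\to0$, so $\mathrm{tr}(M_e)\ge ck$ and $v_e/v_y\to1$. Lemma 5 and (S.17) give $L_n-\lambda_n\xrightarrow{\mathcal D}\mathcal N(0,1)$.

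In the other case, $B(e,e)=O_P(\sqrt k)$ by (S.5), and $\sqrt k+\sqrt nR_k=o(m_n)$. Thus $\lambda_n\to\infty$, and $L_n\to\infty$ in probability.

This proves Theorem 2. Taking $R_k=0$ gives the first statement of Theorem 1.

For the second statement, let $y$ be independent of $x$, and assume only fourth moments. Let $\kappa$ be the matrix $(\kappa_{ij})$ with zero diagonal. Here $M=I$. Lemma 4, applied to $f=y$ and $f=1$, and the replacements above show that the squared denominator of $L_n$ and $2\|\kappa\|_F^2$ are both $s_y^2\{1+o_P(1)\}$.

We claim that $\|\kappa\|=o_P(\sqrt k)$. Work on $\mathcal E$, and put $q_i=1/(1-h_{ii})\le1+C\|u_i\|^2/n$. For fixed $N$, let $\kappa'$ have zero diagonal and off-diagonal entries

$$\kappa'_{ij}=h_{ij}q_iq_j1\{q_i\le N,\ q_j\le N\}.$$

Then $\|\kappa'\|\le N^2$. By (2.1), $\kappa_{ij}-\kappa'_{ij}=\kappa_{ij}\pi_{ij}$, where $0\le\pi_{ij}\le1$, and $\pi_{ij}=h_{ij}^2q_iq_j$ when $q_i,q_j\le N$. Moreover, $|h_{12}|\le|\kappa_{12}|$, $E(\kappa_{12}^4;\mathcal E)\le C\delta^4$, and $P(q_1>N,\mathcal E)\le C/N$. The Cauchy–Schwarz inequality gives

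$$E(\|\kappa-\kappa'\|_F^2;\mathcal E)\le Ck\{N^{-1/2}+o(1)\}.$$

Letting $N\to\infty$ proves the claim.

By independence, centering the response changes the numerator of $L_n$ by $O_P(\|\kappa\|)$. Given $X$, the form $\sum_{i\ne j}\kappa_{ij}y_iy_j$ has mean zero and variance $2\|\kappa\|_F^2$. We compare it with its Gaussian counterpart, since the law of $y$ may depend on $n$. Replace the $y_i$ one at a time by standard normal variables. The form is linear in each $y_i$, and the fourth moments are bounded. For a test function with bounded third derivative, the total error in the standardized form is therefore at most

$$C\sum_i\Big(\sum_j\kappa_{ij}^2\Big)^{3/2}\Big/\|\kappa\|_F^3\le C\|\kappa\|/\|\kappa\|_F=o_P(1).$$

Applying (Q) to the Gaussian form, conditionally on $X$, completes the proof. ∎

### S5. Proof of Corollary 1

Under D1, $w=rOz$ for a matrix $O$ with orthonormal rows. Hence every deterministic symmetric matrix $A$ of order $k+1$ satisfies

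$$\|u^\top Au-r^2\mathrm{tr}(A)\|_2\le C\sqrt k\,\|A\|. \tag{S.18}$$

Let $u$ be independent of $G=G_{12}$, and put $q=u^\top Gu$ and $G_+=(G^{-1}+uu^\top)^{-1}$. The identity $G_+u=Gu/(1+q)$ and exchangeability give

$$(n-1)E\frac{Guu^\top}{1+q}=I-\frac{EG_+}n,\qquad (n-1)E\frac{u^\top G^2u}{(1+q)^2}=E\,\mathrm{tr}(G_+)-\frac{E\,\mathrm{tr}(G_+^2)}n. \tag{S.19}$$

The sequence $\tau_n=E\,\mathrm{tr}(G)$ is bounded, and the Efron–Stein inequality gives $\mathrm{tr}(G)=\tau_n+o_P(1)$. By (S.18), $q=r^2\tau_n+o_P(1)$. Taking traces in the first identity of (S.19) yields $E\{r^2\tau_n/(1+r^2\tau_n)\}\to\rho$. Thus $\tau_n\to\tau$.

By Hölder's inequality, replacing $q$ by $r^2\tau$ in the first identity causes an error $o(1)$ in operator norm. The matrix $E\{uu^\top/(1+r^2\tau)\}$ is block diagonal, with lower block $(\rho/\tau)I_k$. Since the first coordinate of $\gamma$ is zero,

$$n\gamma^\top E(G)\gamma=\{\tau/\rho+o(1)\}R_k^2.$$

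We have $E\{r^2/(1+r^2\tau)^2\}=E\{h(1-h)\}/\tau$. The second identity in (S.19), together with (S.18), therefore gives

$$nE\,\mathrm{tr}(G^2)\to\frac{\tau^2}{E\{h(1-h)\}}.$$

Put $\omega=E(r^2y^2)$. By (S.18), $\mathrm{tr}(MA)=\omega\,\mathrm{tr}(A)+O(\sqrt k\|A\|)$. Taking $A=I$ and using Assumption 3(ii) shows that $\omega\ge c$. Taking $A=GMG$ and then $A=G^2$ gives

$$E\,\mathrm{tr}(GMGM)=\omega^2E\,\mathrm{tr}(G^2)+O(n^{-3/2}).$$

Substitution into Theorem 2 proves (3.1).

If $r\equiv1$, then $h=\rho$ and $\omega=1$, and $\Delta_k^2/\delta_k^2=R_k^2/(1-R_k^2)$. Along subsequences with $\sqrt nR_k^2$ bounded, the shifts in (3.1) and (3.2) differ by $o(1)$. Along subsequences with $\sqrt nR_k^2\to\infty$, both diverge. This proves (3.2). ∎

### S6. Proof of Proposition 1

The vector $z$ has mean zero and identity covariance. Its fourth-order mixed moments are bounded and vanish when an exponent is odd. Also $\mathrm{Var}(\|z\|^2)=O(k^2+p)=O(m)$. Thus the assumptions of LZH hold in (a).

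Our Assumptions 1 and 2 hold in both cases, for almost every $P_k$. Given $b=1$, each standardized linear combination of $x$ is $\mathcal N(0,2)$. Hence Assumption 3(i) holds with $\nu=1$ and any $\theta\in(1/2,2/3)$. Assumption 3(ii) holds by independence in (a), and because $\tilde y^2=1$ in (b). Theorem 1 gives the statement about $L_n$.

Let $n_1=\sum_ib_i$, so that $n_1/n\to1/2$ in probability. Let $H^0$ be the projection onto the column space of $XP_k$. Given the $b_i$, with $n_1>k$, this space is a uniformly distributed $k$-dimensional subspace of the coordinates with $b_i=1$. Thus $H^0_{ii}$ is $\mathrm{Beta}(k/2,(n_1-k)/2)$ when $b_i=1$, and is zero otherwise. These beta variables tend to $2/3$, so

$$\frac1n\sum_i(H_{ii}^0-k/n)^2\to\frac19\quad\text{in probability}.$$

(a) Write $\mathbf y=(y_1,\ldots,y_n)^\top$ and $A=H^0-(k/n)I$. The matrix $H-H^0$ is a projection of rank at most one that is independent of $\mathbf y$, and the residual mean square tends to one. Therefore

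$$\frac{T_n-1}{\sqrt{2/\{n\rho(1-\rho)\}}}=\frac{\mathbf y^\top A\mathbf y}{\sqrt{4n/9}}+o_P(1).$$

Given the design, the quadratic form has mean zero and variance

$$2k(1-k/n)+(\mu_4-3)\sum_iA_{ii}^2=\frac{n(\mu_4+1)}9+o_P(n).$$

Since $\|A\|\le1$ and $\|A\|_F^2\asymp n$, (Q) gives the result.

(b) Let $\mathbf b=(b_1,\ldots,b_n)^\top$. Rotational invariance gives $\|(I-H^0)\mathbf b\|^2=n/6+o_P(n)$. Minimizing over the intercept $a$, the residual sum of squares is

$$\min_a\big\{(1-a)^2\|(I-H^0)\mathbf b\|^2+a^2(n-n_1)\big\}=n/8+o_P(n).$$

The total sum of squares is $n/4+o_P(n)$. Hence $\hat y^\top H\hat y=n/8+o_P(n)$, and $T_n\to2$ in probability.

Finally, $\hat y_i^2\to1/4$ in probability, uniformly in $i$, so $\sum_ih_{ii}\hat y_i^2=n/12+o_P(n)$. It follows that

$$\sum_{i\ne j}h_{ij}\hat y_i\hat y_j=n/24+o_P(n),$$

while the corresponding denominator is at most $\sqrt{2(k+1)}$. ∎
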